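# Lattices and the Privacy of Rademacher Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Rademacher observations (rados) are sums over random subsets of a training sample. They were proposed as data that is easy to learn from and computationally hard to attack, but the known hardness results do not apply to random rados. We show that their protection is *equivalent* to the worst-case quantum hardness of lattice problems.

Assume that learning with errors is hard with subexponential modulus, and take $m$ examples with smooth laws and up to $m^{2-\epsilon}$ bits each. We prove that no efficient adversary, even one who knows the sample, can tell exact rados from slightly noisy ones. In particular, the classical subset sum generator is pseudorandom for every modulus of up to $m^{2-\epsilon}$ bits. The exponent $2$ is optimal, by lattice reduction. In fixed dimension, nearly $m^2$ exact rados are indistinguishable from Gaussians with the same mean and covariance, and $n\le m$ of them are computationally differentially private, with budget $\tilde O(\sqrt{n/m})$ and *no added noise*. For Gaussian-perturbed data in dimension almost $m$, we bound the advantage of every efficient membership attack, optimally up to a logarithmic factor.

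## 1 Introduction

A *Rademacher observation*, or rado, sums the label-signed observations over a subset of a training sample (Nock et al., 2015). Nock (2015) showed that four classical losses over examples, regularized or not, are equivalent to losses over rados. The main reason to prefer rados is privacy. Reducing data to sufficient statistics can make easy tasks intractable (Montanari, 2014), and the hope is that attacking the examples is such a task while learning is not.

This leaves two questions open. First, does computation protect the rados that are actually released? The hardness results of Nock et al. (2015) are worst-case, whereas rados are random, and the privacy mechanism of Nock (2015) relies on added noise. For exact rados the protection cannot be statistical: once each example has more bits than there are examples, an unbounded adversary who knows the sample can typically decode the subset behind a rado. Second, the equivalences between losses use all $2^m$ rados. What can an efficient learner extract from a few?

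We answer both questions, with four contributions. The first is a reduction from learning with errors (LWE). It shows that an exact rado is computationally invariant under small shifts, so that it looks as if noise had been added to it. We start from the lossy matrices of Goldwasser et al. (2010) and Micciancio & Peikert (2013). The latter paper, which is the closest to ours, treats binary knapsacks over $\mathbb Z_q^k$. Rados are sums over the integers, where the output is not uniform and carries couple the digits. We show that the carries leak little, and obtain shift invariance by sliding a window of truly random digits through an otherwise lossy matrix.

The second contribution concerns the subset sum generator, with $m$ weights modulo $M$. It is pseudorandom if it is one-way (Impagliazzo & Naor, 1996), and it supports public-key encryption (Lyubashevsky et al., 2010, who also view the weights as matrices of digits). It is broken when $\log M$ is of order $m^2$ (Lagarias & Odlyzko, 1985; Frieze, 1986). The worst-case reductions that we know for scalar weights concern the compressing regime, where solutions abound (Regev, 2004; Gama et al., 2016; see also Vafa & Vaikuntanathan, 2025; Ushakov, 2026). We give one for every modulus with $\log M\le m^{2-\epsilon}$.

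Third, we prove a *computational central limit theorem*. To an efficient learner, nearly $m^2$ random rados carry only the first two moments of the sample. We also obtain privacy without noise, in fixed and in high dimension.

Fourth, we show that the lattice assumption is necessary. Against quantum adversaries, rados are safe up to $m^{1+c-o(1)}$ bits exactly when shortest vectors in dimension $N$ are hard to approximate up to a factor $2^{N^{c-o(1)}}$.

§2 gives the setting and §3 the reduction. §4 and §5 treat learning and privacy, §6 gives the converse, and §7 concludes. Proofs are in the Appendix.

## 2 Rados, adversaries and lattices

Examples $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$, $i\in[m]$, enter through their edge vectors $e_i=y_ix_i$. These are stored with $b$ binary digits after the point: $\bar e_i=\lfloor e_i\rfloor_b$, where $\lfloor x\rfloor_b=2^{-b}\lfloor 2^bx\rfloor$ coordinatewise. Points of $2^{-b}\mathbb Z^d$ are called *grid points*. Let $\bar E$ be the $d\times m$ matrix with columns $\bar e_i$.

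The rado with signature $s\in\{0,1\}^m$ is $\bar Es$. *Random rados* $\pi_1,\dots,\pi_n$ have independent uniform signatures, which are not released. Their sums are exact.

Throughout, $\log$ is in base two, $n$ is polynomial in $m$, and TV is total variation distance. *Negligible* means $m^{-\omega(1)}$ and is written negl. An *efficient adversary* is a family of polynomial-size circuits. Unless stated otherwise, each result holds for classical and for quantum circuits, with the same type in the assumption and the conclusion. We write $X\approx_c Y$ when every efficient adversary has negligible advantage in distinguishing $X$ from $Y$.

**Definition 1.** The sample is *regular* if the $e_i$ are independent and have densities, $\max_i\|e_i\|_\infty\le m^2$ except with negligible probability, and for some constant $L$,
$$\mathrm{TV}(e_i,e_i+v)\le L\|v\|_2\qquad\text{for all } i \text{ and } v .$$
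It is *bounded* if $d$ is fixed and all $e_i\in[-1,1]^d$. For $c\in(0,1]$, the precision is *$c$-admissible* if
$$d\le m/\log^3m,\qquad b\ge\log^3m,\qquad db\le m^{1+c'}\ \text{ for some constant } c'<c .$$

The $e_i$ need not have the same law. Bounded data perturbed by Gaussian noise of constant variance is regular. So is an i.i.d. sample from a fixed, compactly supported Lipschitz density.

**Definition 2.** Let $\lambda,k,\ell$ be positive integers and $q=2^\ell$. Let $\chi$ be the law $\mathcal N(0,\lambda)$, rounded to the nearest integer and conditioned on $[-\lambda,\lambda]$. Take $H\in\mathbb Z_q^{k\times\lambda}$ and $u\in\mathbb Z_q^k$ uniform, $r\sim\chi^\lambda$ and $f\sim\chi^k$. Let $\mathrm{adv}_T(\lambda,k,\ell)$ be the best advantage of a circuit of size $T$ in distinguishing
$$(H,\ Hr+f\bmod q)\qquad\text{from}\qquad(H,u).$$
Assumption $\mathrm{LWE}(c)$ states that, for every $c'\in(0,c)$, this advantage is negligible in $\lambda$ when $\ell=\lceil\lambda^{c'}\rceil$ and $k,T$ are polynomial in $\lambda$.

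Thus $\mathrm{LWE}(1)$ is the usual assumption with subexponential modulus. It follows from a worst-case one. In $\mathrm{GapSVP}_\gamma$, one is given a lattice of dimension $N$ and a number $K$, and must decide whether its shortest nonzero vector has norm at most $K$ or more than $\gamma K$. We call the problem *easy* if, for infinitely many $N$, quantum circuits of size polynomial in the input length solve all its instances. Otherwise it is *hard*.

**Fact 3** (Regev, 2009; Peikert et al., 2017; short secrets by Applebaum et al., 2009). *Let $2\log\lambda\le\ell\le\lambda$ and let $k,T$ be polynomial in $\lambda$. If $\mathrm{adv}_T(\lambda,k,\ell)$ is not negligible, then $\mathrm{GapSVP}_\gamma$ in dimension $\lambda$ is easy for some $\gamma=2^\ell\lambda^{O(1)}$.*

## 3 Exact rados and noisy rados

We first work over the integers, with arbitrary leading digits and random trailing digits. A signature has *min-entropy* at least $h$ if it takes each value with probability at most $2^{-h}$.

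**Theorem 4.** *Let $m\ge3$, $\lambda\le m$, $t\le b$ and $k=d\lceil b/\ell\rceil+1$. Let $E=2^bX+U$, where $X\in\mathbb Z^{d\times m}$ is fixed with entries in $[-2^a,2^a]$, $a\ge0$, and $U$ is uniform on $\{0,\dots,2^b-1\}^{d\times m}$. Let the signatures $s_1,\dots,s_n$ be independent of each other and of $U$, each with min-entropy at least*
$$h\ \ge\ 6(\lambda+k)\log m+ad+2t .\tag{1}$$
*Let $v_1,\dots,v_n\in\mathbb Z^d$ be independent of $(U,s_1,\dots,s_n)$, with $\|v_j\|_\infty<2^{b-t}$. Then a circuit of size $T$ distinguishes*
$$\big(E,(Es_j)_{j\le n}\big)\qquad\text{from}\qquad\big(E,(Es_j+v_j)_{j\le n}\big)$$
*with advantage at most*
$$2mndb\,\big(\mathrm{adv}_{T'}(\lambda,k,\ell)+2^{-t/2}\big),\qquad T'=T+\mathrm{poly}(m,n,d,a,b,\ell).\tag{2}$$

(Proof in Appendix, Subsection 8.1.) Condition (1) explains the exponent $2$. A block of $\ell$ digits costs only $O(\log m)$ bits of the signature's entropy, however large $\ell$ is. We can therefore afford almost $m$ blocks, and LWE allows each to have almost $m$ digits.

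Signatures need not be uniform. The theorem also covers subsets of fixed linear size at most $m/2$, and the class-wise rados of Nock (2015) for fixed classes of linear size.

From now on, $t=\lceil\log^2m\rceil$ and $\delta=2^{-3t}$, and $Z,Z_1,Z_2,\dots$ are independent standard Gaussian vectors.

**Corollary 5.** *Assume $\mathrm{LWE}(c)$. For a regular sample and a $c$-admissible precision,*
$$\big(\bar E,(\pi_j)_{j\le n}\big)\ \approx_c\ \big(\bar E,(\lfloor\pi_j+\delta Z_j\rfloor_b)_{j\le n}\big).$$

(Proof in Appendix, Subsection 8.2.) The noise is tiny, but it masks all except $O(\log^2m)$ leading digits of each coordinate. What remains can be analysed by probability alone. Reducing modulo $M$ instead gives the following result.

**Theorem 6 (subset sum).** *Assume $\mathrm{LWE}(c)$. Let $M=M(m)$ be any integers with $\log M\le m^{1+c'}$, where $c'<c$. For uniform $w\in\mathbb Z_M^m$ and independent uniform signatures,*
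$$(w,\ w^\top s_1\bmod M,\ \dots,\ w^\top s_n\bmod M)$$
*is computationally indistinguishable from a uniform element of $\mathbb Z_M^{m+n}$.*

(Proof in Appendix, Subsection 8.3.) The proof also gives a finer statement. For $m\le\log M\le m^2/\log^3m$, an efficient distinguisher solves GapSVP quantumly in dimension $\lfloor m/(20\log m)\rfloor$, with factor $m^{O(\log M/m)}$. So for $\log M=O(m)$, hardness for polynomial factors suffices.

Withholding $w$ cannot help an adversary. Theorem 6 therefore also covers the hidden subset sums of Boyko et al. (1998), with any polynomial number of samples. It complements the attacks for larger moduli of Nguyen & Stern (1999) and Coron & Gini (2022).

## 4 Learning from exact rados

Let $\mu=\sum_i\bar e_i$ and $\Sigma=\sum_i\bar e_i\bar e_i^\top$. Given the sample, a random rado has mean $\mu/2$ and covariance $\Sigma/4$. It takes at most $2^m$ values, so for $b\gg m$ its law is almost singular to the rounded Gaussian with these moments. Efficient tests do not see this.

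**Theorem 7 (computational central limit theorem).** *Assume $\mathrm{LWE}(c)$. Take a bounded regular sample and a $c$-admissible precision. Given $\bar E$, let $G_1,\dots,G_n$ be independent with law $\mathcal N(\mu/2,\Sigma/4)$. Every efficient adversary distinguishes*
$$\big(\bar E,(\pi_j)_{j\le n}\big)\qquad\text{from}\qquad\big(\bar E,(\lfloor G_j\rfloor_b)_{j\le n}\big)$$
*with advantage $O(\sqrt n\,\log^4m/m)$.*

(Proof in Appendix, Subsection 8.4.) The range of $n$ is optimal up to logarithms. A coordinate of a rado has excess kurtosis at most $-2/m$, and the empirical fourth moment detects this once $n\gg m^2$.

Consider any efficient learner that sees only $n=o(m^2/\log^8m)$ random rados, for example a boosting algorithm for a regularized rado loss. By Theorem 7, its output can be simulated from $(\mu,\Sigma)$ alone, and no efficient test separates the two outputs with constant advantage. The test may evaluate a loss on the true examples.

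Among the four example losses of Nock (2015), the square and unhinged losses of a linear classifier are functions of $(\mu,\Sigma)$. The logistic and ReLU losses are not. In this regime, whichever rado loss is minimised, the usable information is that of the mean-variance loss.

## 5 Exact rados and differential privacy

Consider the following game. The adversary sees $\bar E$ and chooses two grid points $x^0,x^1\in[-1,1]^d$. It then receives $n$ random rados of the sample extended by the edge vector $x^\beta$, and outputs a bit. Let $P_\beta$ be the probability that this bit is $1$.

**Theorem 8 (privacy without noise).** *Under the assumptions of Theorem 7, and for $n\le m$, every efficient adversary satisfies*
$$P_1\le e^{\varepsilon}P_0+\mathrm{negl},\qquad\varepsilon=O\big(\sqrt{n/m}\,\log^2m\big).$$

(Proof in Appendix, Subsection 8.5.) This is computational differential privacy (Mironov et al., 2009), with the other examples drawn at random and *made public*. Some condition on them is needed, since zero vectors would hide nothing.

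The noiseless privacy of Bhaskar et al. (2011) relies instead on the adversary's uncertainty about the data. Gaussian sketches of well-conditioned data are private against unbounded adversaries (Blocki et al., 2012), but rados are not. Indeed, take $x^0=0$ and $x^1$ uniform among the grid points of $[0,1)^d$, and test whether one rado fails to be a subset sum of $\bar E$. Then $P_0=0$ and $P_1\ge(1-2^{m-db})/2$.

In high dimension, this unbounded attack works at polylogarithmic precision. The next theorem covers that case.

**Theorem 9 (membership in high dimension).** *Assume $\mathrm{LWE}(c)$ and take a $c$-admissible precision. Let $e_i=e_i^0+g_i$, where the $e_i^0\in[-m,m]^d$ are arbitrary and the $g_i$ are independent $\mathcal N(0,I_d)$ vectors. Fix a grid point $v$. An efficient adversary who knows $\bar E$ and $v$ distinguishes $n$ random rados of the sample from $n$ random rados of the sample extended by $v$ with advantage at most*
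$$O\Big(\|v\|_2\sqrt{\frac{n\log m}{m}}\Big)+\mathrm{negl}.$$

(Proof in Appendix, Subsection 8.6.) The bound is optimal up to $\sqrt{\log m}$. When all $e_i^0=0$, the linear statistic $\sum_jv^\top(\pi_j-\mu/2)$, in the style of Homer et al. (2008), has constant advantage once $\|v\|_2\sqrt{n/m}$ is large. For a target of norm $\sqrt d$, efficient attacks thus begin at $nd\approx m$, up to a logarithm, at every admissible precision.

## 6 Equivalence with worst-case lattice problems

**Theorem 10.** *Let $c\in(0,1]$. For quantum adversaries, the following are equivalent.*

1. *For every $c'\in(0,c)$, GapSVP with factor $2^{N^{c'}}$ is hard.*
2. *The conclusion of Theorem 6 holds for all $c'<c$.*
3. *The conclusion of Theorem 7 holds for all bounded regular samples and $c$-admissible precisions.*
4. *The conclusion of Theorem 8 holds for all such samples and precisions.*

*Unconditionally, the three conclusions fail against classical adversaries when $\log M$, respectively $b$, equals $3m^2$.*

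(Proof in Appendix, Subsection 8.7.) The attack on item 3 needs only about $2m$ rados and does not use the sample.

## 7 Conclusion

The computational protection expected of rados holds for random rados, and it is equivalent to the hardness of lattice problems. Under the usual assumption it lasts until examples have about $m^2$ bits, whereas an unbounded attack needs about $m$. The same argument limits learning: in fixed dimension, fewer than about $m^2$ rados give an efficient learner only two moments.

The results are asymptotic, and they need random trailing digits, so they do not cover Boolean features. We also leave open whether *reconstructing* a hidden sample from $n\ll m^2$ rados stays hard at unlimited precision, where distinguishing is easy.

## References

- Applebaum, B., Cash, D., Peikert, C., and Sahai, A. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. *CRYPTO*, 2009.
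- Bhaskar, R., Bhowmick, A., Goyal, V., Laxman, S., and Thakurta, A. Noiseless database privacy. *ASIACRYPT*, 2011.
- Blocki, J., Blum, A., Datta, A., and Sheffet, O. The Johnson–Lindenstrauss transform itself preserves differential privacy. *FOCS*, 2012.
- Borgs, C., Chayes, J., and Pittel, B. Phase transition and finite-size scaling for the integer partitioning problem. *Random Struct. Algorithms*, 19, 2001.
- Boyko, V., Peinado, M., and Venkatesan, R. Speeding up discrete log and factoring based schemes via precomputations. *EUROCRYPT*, 1998.
- Coron, J.-S. and Gini, A. Provably solving the hidden subset sum problem via statistical learning. *Mathematical Cryptology*, 1(2), 2022.
- Dwork, C. and Roth, A. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 9, 2014.
- Frieze, A. On the Lagarias–Odlyzko algorithm for the subset sum problem. *SIAM J. Comput.*, 15, 1986.
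- Gama, N., Izabachène, M., Nguyen, P., and Xie, X. Structural lattice reduction: generalized worst-case to average-case reductions and homomorphic cryptosystems. *EUROCRYPT*, 2016.
- Goldwasser, S., Kalai, Y., Peikert, C., and Vaikuntanathan, V. Robustness of the learning with errors assumption. *ICS*, 2010.
- Homer, N. et al. Resolving individuals contributing trace amounts of DNA to highly complex mixtures using high-density SNP genotyping microarrays. *PLoS Genetics*, 4, 2008.
- Impagliazzo, R., Levin, L., and Luby, M. Pseudo-random generation from one-way functions. *STOC*, 1989.
- Impagliazzo, R. and Naor, M. Efficient cryptographic schemes provably as secure as subset sum. *J. Cryptology*, 9, 1996.
- Lagarias, J. and Odlyzko, A. Solving low-density subset sum problems. *J. ACM*, 32, 1985.
- Lenstra, A., Lenstra, H., and Lovász, L. Factoring polynomials with rational coefficients. *Math. Ann.*, 261, 1982.
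- Lyubashevsky, V., Palacio, A., and Segev, G. Public-key cryptographic primitives provably as secure as subset sum. *TCC*, 2010.
- Micciancio, D. and Peikert, C. Hardness of SIS and LWE with small parameters. *CRYPTO*, 2013.
- Mironov, I., Pandey, O., Reingold, O., and Vadhan, S. Computational differential privacy. *CRYPTO*, 2009.
- Montanari, A. Computational implications of reducing data to sufficient statistics. Technical report, Stanford, 2014.
- Nguyen, P. and Stern, J. The hardness of the hidden subset sum problem and its cryptographic implications. *CRYPTO*, 1999.
- Nock, R. Learning games and Rademacher observations losses. arXiv:1512.05244, 2015.
- Nock, R., Patrini, G., and Friedman, A. Rademacher observations, private data, and boosting. *ICML*, 2015.
- Peikert, C., Regev, O., and Stephens-Davidowitz, N. Pseudorandomness of Ring-LWE for any ring and modulus. *STOC*, 2017.
- Regev, O. New lattice-based cryptographic constructions. *J. ACM*, 51, 2004.
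- Regev, O. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 56, 2009.
- Ushakov, A. Average-case hardness of the subset sum problem in groups of units. arXiv:2611.37908, 2026.
- Vafa, N. and Vaikuntanathan, V. Symmetric perceptrons, number partitioning and lattices. *STOC*, 2025.

## Appendix: contents

- 8.1 Proof of Theorem 4
- 8.2 Proof of Corollary 5
- 8.3 Proof of Theorem 6
- 8.4 Proof of Theorem 7
- 8.5 Proof of Theorem 8
- 8.6 Proof of Theorem 9
- 8.7 Proof of Theorem 10

## 8 Proofs

We write $\mathbf 1_\kappa$ for the $\kappa$-th basis vector and $|s-s'|$ for Hamming distance. For densities, $\mathrm H^2(p,g)=\int(\sqrt p-\sqrt g)^2$. We use the standard bound $\mathrm{TV}(p^{\otimes n},g^{\otimes n})\le\sqrt n\,\mathrm H(p,g)$.

### 8.1 Proof of Theorem 4

We begin with a variant, over the integers, of the leftover hash lemma (Impagliazzo et al., 1989). Its conclusion is shift invariance in place of uniformity.

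**Lemma 11.** *Let $s\in\{0,1\}^m$ have min-entropy at least $h$, and let $\varphi(s)$ take at most $2^{h-2t}$ values. Let $z$ be uniform on $\{0,\dots,2^t-1\}^m$ and independent of $s$. Then*
$$\mathrm{TV}\big((z,\varphi(s),z^\top s),\ (z,\varphi(s),z^\top s+1)\big)\le2m\,2^{-t/2}.$$

*Proof.* Let $\nu$ be the law of $s$. Put $p_\omega=\Pr[\varphi(s)=\omega]$ and
$$\Delta_{z,\omega}(y)=\Pr_s[\varphi(s)=\omega,\ z^\top s=y]-\Pr_s[\varphi(s)=\omega,\ z^\top s=y-1].$$
Let $g_{s,s'}$ be the mass function of $z^\top(s-s')$. Expanding the square gives
$$\mathbb E_z\sum_y\Delta_{z,\omega}(y)^2=\sum_{s,s'\in\varphi^{-1}(\omega)}\nu(s)\nu(s')\,\big[2g_{s,s'}(0)-g_{s,s'}(1)-g_{s,s'}(-1)\big].$$

The convolution of two uniform laws on $2^t$ consecutive integers has increments at most $2^{-2t}$ in absolute value. Further convolution preserves this bound. So the bracket is at most $2\cdot2^{-2t}$ when $|s-s'|\ge2$. The other pairs have total weight at most $p_\omega(m+1)2^{-h}$, and their bracket is at most $2$.

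The function $\Delta_{z,\omega}$ is supported on at most $m2^t$ points. By Cauchy–Schwarz,
$$\mathbb E_z\sum_y|\Delta_{z,\omega}(y)|\le\sqrt{2m2^t}\,\Big(p_\omega2^{-t}+\sqrt{p_\omega(m+1)2^{-h}}\Big).$$
Sum over $\omega$, use $\sum_\omega\sqrt{p_\omega}\le2^{h/2-t}$, and divide by two. The distance is at most $\sqrt{m/2}\,(1+\sqrt{m+1})\,2^{-t/2}\le2m2^{-t/2}$. ∎

**Elementary shifts.** By averaging, we may fix the $v_j$. Write their coordinates in binary. We can then pass from the unshifted rados to the shifted ones in at most $ndb$ steps, each adding $\pm2^p$ to one coordinate $\kappa$ of one rado, with $0\le p<b-t$.

Consider one step. Exchanging its two ends if needed, we may take the sign to be $+$. The shifts already made can be wired into the circuit. So can the other signatures, by averaging. It therefore suffices to bound the advantage between
$$(E,Es)\qquad\text{and}\qquad(E,Es+2^p\mathbf 1_\kappa)\tag{3}$$
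by $2m\,(\mathrm{adv}_{T'}+2^{-t/2})$.

**The window.** Let $z_i$ be the integer formed by digits $p,\dots,p+t-1$ of $U_{\kappa i}$. Let $U^\circ$ be $U$ with these digits set to zero. Then $z$ is uniform and independent of $U^\circ$. With $\varphi(s)=(2^bX+U^\circ)s$, we have
$$E=2^bX+U^\circ+2^p\mathbf 1_\kappa z^\top,\qquad Es=\varphi(s)+2^p(z^\top s)\mathbf 1_\kappa .\tag{4}$$

In each row, cut the digit positions outside the window into blocks of at most $\ell$ consecutive positions. This takes at most $k$ blocks in all. Given $A\in\mathbb Z_q^{k\times m}$, fill block $\iota$, of length $\ell_\iota$, with the integer row
$$B_\iota=A_\iota\bmod2^{\ell_\iota},$$
where $A_\iota$ is row $\iota$ of $A$. Since $2^{\ell_\iota}$ divides $q$, a uniform $A$ gives $U^\circ$ its correct law.

**The lossy matrix.** Replace the uniform $A$ by $HR+F\bmod q$, where $R\sim\chi^{\lambda\times m}$ and $F\sim\chi^{k\times m}$. We do so one column at a time. On each side of (3), the acceptance probability changes by at most $m\cdot\mathrm{adv}_{T'}$.

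Now fix $H,R,F$. The value $\varphi(s)$ is determined by $Xs$ and the integers $B_\iota s$. We count the possibilities.

- The vectors $Rs$ and $Fs$ have entries in $[-m^2,m^2]$, so together they take at most $m^{3(\lambda+k)}$ values. They determine $As\bmod q$, and hence every remainder $B_\iota s\bmod2^{\ell_\iota}$.
- Each carry $\lfloor B_\iota s/2^{\ell_\iota}\rfloor$ lies in $\{0,\dots,m-1\}$. The carries take at most $m^k$ values.
- The vector $Xs$ takes at most $(2^{a+1}m+1)^d\le2^{ad}m^{2k}$ values.

So $\varphi$ takes at most $2^{ad}m^{6(\lambda+k)}$ values, which is at most $2^{h-2t}$ by (1). By (4), the two sides of (3) are the same function of the two triples in Lemma 11. They are therefore within $2m2^{-t/2}$ in total variation. Adding the cost of the two replacements, and summing over the steps, gives (2). ∎

### 8.2 Proof of Corollary 5

**Parameters.** Assume $\mathrm{LWE}(c)$. Let $h=\Omega(m)$, $a=O(t)$, $d\le m/\log^3m$ and $db\le m^{1+c'}$, with $0<c'<c$. Choose $c''\in(c',c)$ and $\vartheta\in(c'/c'',1)$, and set $\lambda=\lceil m^\vartheta\rceil$ and $\ell=\lceil\lambda^{c''}\rceil$. Then
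$$k\le db/\ell+d+1=O(m/\log^3m).$$
The right side of (1) is thus $o(m)$. Since $m$ is polynomial in $\lambda$, the bound (2) is negligible.

**Trailing digits.** Let $f$ be the density of $e_i$ and $\rho=2^{-t}$. Let $\mathcal A_\kappa$ average a function over dyadic intervals of length $\rho$ in coordinate $\kappa$. Then
$$\|f-\mathcal A_\kappa f\|_1\le\frac1\rho\int_{-\rho}^{\rho}\|f-f(\cdot+\tau\mathbf 1_\kappa)\|_1\,d\tau\le2L\rho .$$
Each $\mathcal A_\kappa$ is an $L^1$ contraction, so $\|f-\mathcal A_1\cdots\mathcal A_df\|_1\le2dL\rho$.

At a negligible cost $mdL2^{-t}$ on each side, we may therefore assume that all densities are constant on dyadic cubes of side $2^{-t}$. Then $2^b\bar E=2^{b-t}X+U$, where $X$ has columns $\lfloor2^te_i\rfloor$ and the entries of $U$ consist of $b-t$ uniform digits, independent of $X$. Except with negligible probability, the entries of $X$ are bounded by $2^a$ with $a=O(t)$.

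Condition on $X$ and apply Theorem 4, with $b-t$ in place of $b$ and $v_j=\lfloor2^b\delta Z_j\rfloor$. Except with negligible probability, $\|v_j\|_\infty<2^{b-2t}$ for all $j$. Since $\pi_j$ is a grid point, $\pi_j+2^{-b}v_j=\lfloor\pi_j+\delta Z_j\rfloor_b$. ∎

### 8.3 Proof of Theorem 6

Apply Theorem 4 with $d=1$, $X=0$, $a=0$, $h=m$ and $b=\lceil\log M\rceil+t$. Take the $v_j$ independent and uniform on $\{0,\dots,M-1\}$, and reduce everything modulo $M$.

The vector $U\bmod M$ is within $m2^{-t}$ of uniform. The shifted sums become uniform and independent of it. By the choice of parameters in §8.2, with $c'$ slightly increased if needed, (2) is negligible.

For the finer statement, take $\lambda=\lfloor m/(20\log m)\rfloor$ and $\ell=\lceil b/(\lambda-1)\rceil$. Then $k\le\lambda$, so (1) holds for large $m$. In the stated range of $M$, we have $2\log\lambda\le\ell\le\lambda$ and $2^\ell=m^{O(\log M/m)}$. Fact 3 concludes the proof. ∎

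### 8.4 Proof of Theorem 7

Given $\bar E$, let $p$ be the density of $\pi_1+\delta Z-\mu/2$. Let $V=\Sigma/4$ and let $g$ be the density of $\mathcal N(0,V)$. Constants below depend only on $d$ and $L$. We prove a local limit theorem by Fourier inversion, as Borgs et al. (2001) did for number partitioning.

**Lemma 12.** *Except with negligible probability over the sample, the eigenvalues of $V$ are of order $m$, and*
$$p(y)=g(y)\big(1+O(\log^4m/m)\big)\qquad\text{for all }\|y\|_2\le2\sqrt m\log m .$$

*Proof.* **Anticoncentration.** We claim that, for some constant $c_0>0$,
$$\mathbb E\sin^2(\xi^\top\bar e_i/2)\ge c_0\min(1,\|\xi\|_2^2)\qquad\text{whenever }\|\xi\|_2\le\delta^{-2}.\tag{5}$$

Write $\xi=\rho u$ with $u$ a unit vector. Regularity, applied to half-spaces, shows that $u^\top e_i$ has density at most $L$. It is supported in $[-\sqrt d,\sqrt d]$.

Let $0<\eta\le1$. The points $x$ of this interval for which $\rho x/2$ is within $\eta\min(1,\rho)$ of $\pi\mathbb Z$ form at most $\rho\sqrt d+2$ intervals, each of length at most $4\eta\min(1,\rho)/\rho$. Their total length is at most $4\eta(\sqrt d+2)$. For a small constant $\eta$, they have probability at most $1/2$.

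Rounding moves $\xi^\top e_i$ by at most $\rho\sqrt d\,2^{-b}$. This is $o(\min(1,\rho))$, because $\rho\le2^{6t}$ and $b\ge\log^3m$. This proves (5).

Since $\sin^2x\le x^2$, (5) gives $\mathbb EV\succeq c_0mI$. Hoeffding's inequality, applied to each entry, gives $V\succeq c_0mI/2$ except with negligible probability. Also $V\preceq dmI$.

Put $r=\log m/\sqrt m$ and
$$J=\int_{\|\xi\|_2>r}\exp\Big(-\frac14\sum_i\sin^2(\xi^\top\bar e_i/2)-\frac{\delta^2\|\xi\|_2^2}2\Big)\,d\xi .$$
Use independence, (5), and $e^{-x}\le1-x/2$ on $[0,1]$. Splitting the integral at $\|\xi\|_2=1$ and $\|\xi\|_2=\delta^{-2}$ gives
$$\mathbb EJ=O\big(e^{-c_0\log^2m/8}+\delta^{-2d}e^{-c_0m/8}+\delta^{-d}e^{-\delta^{-2}/4}\big),$$
which is negligible. By Markov's inequality, $J\le\sqrt{\mathbb EJ}$ except with negligible probability. Fix a sample satisfying these bounds on $V$ and $J$.

**Inversion.** The moment generating function of $p$ is
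$$\Psi(\zeta)=e^{\delta^2\zeta^\top\zeta/2}\prod_i\cosh(\zeta^\top\bar e_i/2),\qquad\zeta\in\mathbb C^d .$$
Let $\theta=V^{-1}y$, so that $\|\theta\|_2=O(r)$. With $\zeta=\theta+\mathrm i\xi$, Fourier inversion of the tilted density gives
$$p(y)=(2\pi)^{-d}\int\Psi(\zeta)\,e^{-\zeta^\top y}\,d\xi .$$

For $\|\xi\|_2\le r$, the expansion $\ln\cosh x=x^2/2+O(|x|^4)$ gives
$$\Psi(\zeta)e^{-\zeta^\top y}=e^{-y^\top V^{-1}y/2}\,e^{-\xi^\top V\xi/2}\,\big(1+O(mr^4)\big).\tag{6}$$
The integral of $e^{-\xi^\top V\xi/2}$ over $\|\xi\|_2>r$ is a negligible fraction of its total. So the region $\|\xi\|_2\le r$ contributes $g(y)(1+O(\log^4m/m))$.

For $\|\xi\|_2>r$, use $|\cosh(\alpha+\mathrm i\beta)|^2=\cosh^2\alpha-\sin^2\beta$. For large $m$ we have $\cosh^2(\theta^\top\bar e_i/2)\le2$. Hence this region contributes at most $\Psi(\theta)e^{-\theta^\top y}J$ in absolute value. By (6) at $\xi=0$, this is $O(m^{d/2}J)\,g(y)$, a negligible multiple of $g(y)$. ∎

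By Hoeffding's inequality and the Gaussian tail bound, $p$ and $g$ put negligible mass outside the ball of radius $\sqrt m\log m$. Lemma 12 then gives $\mathrm H(p,g)=O(\log^4m/m)$.

So, except for a negligible fraction of samples, the conditional laws of $(\pi_j+\delta Z_j)_j$ and $(G_j)_j$ are within $O(\sqrt n\log^4m/m)$ in total variation. Rounding cannot increase this distance, and Corollary 5 concludes the proof. ∎

### 8.5 Proof of Theorem 8

The rados of the extended sample are $\pi_j+\sigma_jx^\beta$, with independent fair bits $\sigma_j$. The whole game is thus an efficient function of $(\bar E,(\pi_j)_j)$. By Corollary 5, replacing $\pi_j$ with $\lfloor\pi_j+\delta Z_j\rfloor_b$ changes each $P_\beta$ by a negligible amount.

Condition on a sample satisfying Lemma 12, and on $x^0,x^1$. The adversary's state is then independent of the signatures and the noise. Up to a known translation and rounding, it receives $n$ independent draws from
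$$p_\beta=\tfrac12\,p+\tfrac12\,p(\cdot-x^\beta).$$

On the ball of radius $\frac32\sqrt m\log m$, we have
$$\Big|\ln\frac{g(y-x^\beta)}{g(y)}\Big|=O(\log m/\sqrt m).$$
Lemma 12 therefore gives $|\ln(p_1/p_0)|\le\varepsilon_0=O(\log m/\sqrt m)$ on this ball. Both laws have negligible mass outside it. Each draw is thus $(\varepsilon_0,\delta_0)$-differentially private for this pair of inputs, with $\delta_0$ negligible.

By advanced composition (Dwork & Roth, 2014, Theorem 3.20), for every $\delta_1>0$ the $n$ draws are $(\varepsilon,\,n\delta_0+\delta_1)$-private, with
$$\varepsilon=\varepsilon_0\sqrt{2n\ln(1/\delta_1)}+n\varepsilon_0(e^{\varepsilon_0}-1).$$
Take $\delta_1=e^{-\log^2m}$ and use $n\le m$. ∎

### 8.6 Proof of Theorem 9

We may assume that $\tau=\|v\|_2\le\sqrt m$. The sample is regular, so Corollary 5 lets us add the noise $\delta Z_j$. We may then replace $\bar e_i$ by $e_i$ inside the sums, at a negligible cost $nm\sqrt d\,2^{-b}/\delta$ in total variation. Revealing unrounded values can only help the adversary.

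Let $Y=\sum_is_ie_i+\delta Z$, where $s_1,\dots,s_m$ now denote the bits of one uniform signature $s$. With the extra example, each rado has the law of an equal mixture of $Y$ and $Y+v$. By convexity of $\mathrm H^2$ and Jensen's inequality, it suffices to prove
$$\mathbb E\,\mathrm H^2(Y,Y+v)=O(\tau^2\log m/m)+\mathrm{negl},\tag{7}$$
where the laws inside $\mathrm H$ are conditional on the sample.

Rotate so that $v=\tau\mathbf 1_1$. Let $\Gamma\in\mathbb R^m$ collect the first coordinates of the $g_i$. Write the first coordinate of $Z$ as $(Z'+Z'')/\sqrt2$, with $Z',Z''$ independent standard Gaussians. Set
$$Y'=\Gamma^\top s+\delta Z'/\sqrt2,\qquad W=Y-Y'\mathbf 1_1 .$$
Fix the other coordinates of the $g_i$. They all lie in $[-m,m]$, except with negligible probability. The pair $(s,W)$ is independent of $(\Gamma,Z')$.

**The signature stays uncertain given $W$.** Let $s'$ be a conditionally independent copy of $s$ given $W$. For each $s$, the conditional density of $W$ is at most $\delta^{-d}$. A Hamming ball of radius $m/4$ has uniform measure at most $e^{-m/8}$. So, if $f_W$ is the density of $W$, each such ball has posterior probability at most $e^{-m/8}\delta^{-d}/f_W(W)$.

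Moreover, $W\in[-m^3,m^3]^d$ except with probability $e^{-m}$. Integrating over this box gives
$$\Pr\big[|s-s'|\le m/4\big]\le e^{-m}+(2m^3/\delta)^de^{-m/8}=e^{-\Omega(m)},$$
because $dt=o(m)$.

**The conditional density is smooth.** Let $p$ now be the density of $Y'$ given $(\Gamma,W)$, and let $\hat p$ be its characteristic function. Averaging over the Gaussian vector $\Gamma$ gives
$$\mathbb E|\hat p(\xi)|^2=e^{-\delta^2\xi^2/2}\,\mathbb E\,e^{-\xi^2|s-s'|/2}\le e^{-m\xi^2/8}+e^{-\Omega(m)}e^{-\delta^2\xi^2/2}.$$
Hence
$$\mathbb E\|p''\|_\infty\le\int\xi^2\big(\mathbb E|\hat p(\xi)|^2\big)^{1/2}d\xi=O(m^{-3/2}).$$

For all real $x$, we have $0\le p(y+x)\le p(y)+xp'(y)+x^2\|p''\|_\infty/2$. This gives Glaeser's inequality $p'^2\le2p\|p''\|_\infty$, that is, $((\sqrt p)')^2\le\|p''\|_\infty/2$.

Let $\rho=\sqrt m\log m$. Use the last bound on $[-\rho,\rho+\tau]$, and $(\sqrt\alpha-\sqrt\beta)^2\le\alpha+\beta$ outside it. Then
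$$\mathrm H^2\big(p,p(\cdot-\tau)\big)\le\tfrac12(2\rho+\tau)\,\tau^2\|p''\|_\infty+2\Pr\big[|Y'|>\rho\mid\Gamma,W\big].$$

Given $s$ alone, $Y'$ is a centred Gaussian of variance at most $m+1$. So the expectation of the right side is $O(\tau^2\log m/m)+\mathrm{negl}$. The average over $W$ of the left side is the squared Hellinger distance between $(W,Y')$ and $(W,Y'+\tau)$, given $\Gamma$. Since $Y=W+Y'\mathbf 1_1$, this implies (7). ∎

### 8.7 Proof of Theorem 10

Item 1 implies $\mathrm{LWE}(c)$ for quantum adversaries, by Fact 3. It therefore implies items 2–4.

For the converse, we follow Lagarias & Odlyzko (1985) and Nguyen & Stern (1999). A *relation* among integers $y_1,\dots,y_N$ is a nonzero $u\in\mathbb Z^N$ with $u^\top y\equiv0\pmod M$. For an integer $Q>\gamma K$, consider the lattice
$$\big\{(u,\ Q(u^\top y+Mz)):u\in\mathbb Z^N,\ z\in\mathbb Z\big\}\subset\mathbb Z^{N+1}.$$
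Its nonzero vectors of norm at most $\gamma K$ are exactly the $(u,0)$ with $u$ a relation of norm at most $\gamma K$. A solver for $\mathrm{GapSVP}_\gamma$ thus separates inputs with a relation of norm at most $K$ from inputs with none of norm at most $\gamma K$. Relations over $\mathbb Z$ are handled by taking $M>\gamma K\|y\|_1$.

If each fixed nonzero $u$ of norm at most $\gamma K$ is a relation with probability at most $\alpha$, then
$$\Pr[\text{some relation has norm}\le\gamma K]\le(2\gamma K+1)^N\alpha .\tag{8}$$

Suppose that item 1 fails for some $c'<c$. Choose $c''\in(c',c)$, and put $b=\lfloor m^{1+c''}\rfloor$ and $K=(2m)^{3/2}$. In each case below, $N\le2m+1$ and $\alpha=O(\gamma K2^{-b})$. So (8) is at most $2^{O(m^{1+c'})-b}=o(1)$. We amplify the solver so that its error is $o(1)$. For rados and examples, we use first coordinates multiplied by $2^b$, and relations over $\mathbb Z$.

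**Item 2.** Take $M=2^b$, and let $y$ consist of the weights and one output. A true subset sum has the relation $(s,-1)$. For uniform $y$, we may take $\alpha=\gamma K/M$.

**Item 3.** Let $y$ consist of $N\in\{2m,2m+1\}$ rados. On $\{0,\dots,2m\}^{2m}$, the map $u\mapsto\sum_{j\le2m}u_js_j$ takes at most $(4m^2+1)^m$ values. This is less than $(2m+1)^{2m}$, so two points collide. Their difference is a relation of norm at most $K$.

The rounded Gaussians are independent given the sample. By Lemma 12, their variances are at least $1$ except with negligible probability. For them we may take $\alpha=2^{-b}$.

**Item 4.** Take $n=1$, $x^0=0$ and $x^1$ uniform among the grid points of $[0,1)^d$. Let $y$ consist of the $m$ examples and the rado. Output $1$ when the solver reports no short relation.

Under $x^0$, the vector $(s,-1)$ is always a relation, so $P_0=o(1)$. Under $x^1$, the rado includes $x^1$ with probability $1/2$. On that event, each $y_j$ has atoms of mass at most $\max(1,L)2^{-b}$ given the previous ones. Considering the last nonzero coordinate of $u$, we may take this value for $\alpha$. So $P_1\ge1/2-o(1)$, whereas Theorem 8 has $\varepsilon=o(1)$.

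In each case, every large dimension equals $N+1$ for some $m$. The attacks therefore succeed for infinitely many $m$, and items 2–4 fail.

Finally, the algorithm of Lenstra et al. (1982) solves GapSVP in dimension $N+1$ with $\gamma=2^{N/2}$, in classical polynomial time. Then (8) is at most $2^{2m^2+O(m\log m)-b}$, which is $o(1)$ for $b=3m^2$. ∎
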